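# Identifiability of a three-dimensional linear reaction-diffusion system with generic anisotropic transport from one unlabeled plane section

Claude

*Autonomous unpublished manuscript*

**Abstract.** A histological slide is a thin cut through three-dimensional tissue, and a routine stain does not separate the cell types in it. This work asks what such a slide determines about the dynamics in the surrounding volume. The model is a stationary, spatially homogeneous, linear stochastic reaction-diffusion system of $K\ge2$ populations in $\mathbb R^3$, each with its own diffusion tensor and velocity. The observation is the exact power spectrum, in one section, of a weighted total density to which every population contributes.

For generic interactions, tensors and velocities, we prove that this single function identifies the model among all models with at most $K$ populations, up to an explicit group of unavoidable invariances. It determines the directed interaction matrix, the noise covariance, and the tensors and velocities, including their components normal to the slide. If the section has a known positive thickness, the only geometric ambiguities are reflection in the slide, a common velocity and a common sign of the velocities. The result allows an unknown in-plane blur and an unknown additive background, provided that their spectra are entire functions. For isotropic motility without transport, the conclusion is false even when the total density is observed in the whole volume.

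## 1 Introduction

The most widely available spatial measurement of a tumor is a stained section a few micrometers thick. For a single cell population, the spectrum of the nuclei in a section has been used to calibrate proliferation and motility (Hofmann et al. 2026). Questions about treatment, however, concern several populations: which one suppresses or recruits another, and where each of them moves. These processes take place in three dimensions, and local interaction statistics are sensitive to the loss of depth in a single section (Harlev et al. 2026).

Schlicke (2026) showed that directed interactions can in principle be read from one stationary snapshot. For a linear reaction-diffusion system with scalar diffusivities, the matrix of all auto- and cross spectra generically determines the parameters up to the time scale. That theorem requires labeled populations, observed in the whole space in which they move. Plane sections, finite windows, scale-dependent normalizations and directed transport are left open there.

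There are two reasons to expect failure for an ordinary slide. First, a section integrates the spectrum over the normal wavenumber. This cannot be inverted for general anisotropic fields, which is why stereology relies on isotropy or on sections in several orientations (Baddeley and Jensen 2005). Second, without labels the matrix of spectra collapses to one scalar function. Either loss removes the basis of the existing proof, namely that the Lyapunov equation is linear in the parameters once its solution has been observed.

We prove that the two losses together generically cost only an explicit group of invariances, once each population has its own diffusion tensor and velocity (Theorem 9). The competing model need not be generic. It is only required to have no more populations than the true one. The proof continues the section spectrum to complex wavevectors. The way its branches are permuted determines the complex surface on which the three-dimensional spectrum has its poles, and this surface determines the dispersion relation. Differences of branches then give the residues, which fix the direction of every interaction.

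Section 2 introduces the model, the observation and the invariances. Section 3 proves the main theorem, its consequences for small windows, labeled sections and stability, and its failure in the isotropic case. Section 4 interprets the result for tumor-immune tissue. Section 5 discusses earlier work and limitations.

## 2 Definitions and observables

Let $u_i(x,t)$, $x\in\mathbb R^3$, be the fluctuation of population $i$ around a homogeneous state. We consider

$$\partial_tu_i=\sum_{j=1}^KA_{ij}u_j+\nabla\cdot(D_i\nabla u_i)-V_i\cdot\nabla u_i+\xi_i. \tag{1}$$

Here $A\in\mathbb R^{K\times K}$ is the interaction matrix, each $D_i$ is a symmetric positive definite $3\times3$ matrix, and $V_i\in\mathbb R^3$. The noise $\xi$ is Gaussian and white in space and time, with positive definite covariance $\Sigma\in\mathbb R^{K\times K}$. We write $\mathrm i$ for the imaginary unit and set

$$D_i(k)=k^TD_ik,\qquad E_{ij}=D_i+D_j,\qquad M(k)=A-\operatorname{diag}\big(D_i(k)+\mathrm iV_i\cdot k\big).$$

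**Assumption 1 (Stability).** The matrix $M(k)$ is Hurwitz for all $k\in\mathbb R^3$.

This is an open condition, and it holds whenever $A+A^T$ is negative definite. The stationary field has the structure factor $S(k)$ defined by

$$M(k)S(k)+S(k)M(-k)^T+\Sigma=0. \tag{2}$$

Transposing gives $S(-k)=S(k)^T$. For large real $k$ we have $S_{ij}(k)=\Sigma_{ij}/E_{ij}(k)+O(|k|^{-3})$.

Let $P(k)$ be the determinant of the map $Y\mapsto-M(k)Y-YM(-k)^T$ on $\mathbb C^{K\times K}$. It is the product of $-\omega-\omega^-$ over the eigenvalues $\omega$ of $M(k)$ and $\omega^-$ of $M(-k)$. Hence $P$ is an even polynomial with real coefficients and no real zeros. Its degree and leading form are

$$N=2K^2,\qquad P_0=\prod_{i,j}E_{ij}. \tag{3}$$

By Cramer's rule, the entries of $PS$ are polynomials of degree at most $N-2$. We split $k=(p,q)$ into an in-plane part $p$ and a normal component $q$. The coefficient of $q^N$ in $P$ is a positive constant.

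A section of thickness $h\ge0$ records the average of $\sum_ia_iu_i$ across the slab $|x_3|\le h/2$. The vector $a\in\mathbb R^K\setminus\{0\}$ contains the detection or staining weights. The spectral density of this planar generalized field is

$$\tau=\mathcal I_hs,\qquad s(k)=a^TS(k)a,\qquad (\mathcal I_hs)(p)=\frac1{2\pi}\int_{\mathbb R}\sigma_h(q)\,s(p,q)\,dq, \tag{4}$$

where $\sigma_h(q)=2(1-\cos hq)/(hq)^2$ and $\sigma_0=1$. A stationary Gaussian field with a spectral density is ergodic, so one unbounded section determines $\tau$ almost surely.

**Definition 1 (Model, observation).** A *model* is a tuple $\theta=(A,D,V,\Sigma,a,h)$ as above that satisfies Assumption 1. Quantities belonging to a second model $\theta'$ carry a prime. The two models are *indistinguishable* if

$$b\,\tau+n=b'\tau'+n'\quad\text{on }U \tag{5}$$

for some nonempty open set $U\subset\mathbb R^2$ and some entire functions $b,b',n,n'$ on $\mathbb C^2$ with $b,b'\not\equiv0$.

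The factor $b$ covers an unknown gain and any Gaussian or compactly supported in-plane blur. The term $n$ covers counting noise, independent measurement errors of finite range, and any alteration of the covariance on a bounded set of lags, for example at the scale of a cell.

**Definition 2 (Equivalence).** Two models are *equivalent* if $K'=K$ and, after renumbering the populations of $\theta'$,

$$\begin{aligned}A'&=c\,GAG^{-1},&\Sigma'&=c_0\,G\Sigma G,&a'&=G^{-1}a,\\ L^TD_i'L&=c\,D_i,&L^TV_i'&=\varepsilon c\,V_i+w,&h&=|\alpha|h'.\end{aligned} \tag{6}$$

Here $c,c_0>0$, $\varepsilon=\pm1$, $w\in\mathbb R^3$, and $G$ is real, diagonal and invertible. The real map $L(p,q)=(p,\alpha q+\beta\cdot p)$ has $\alpha\ne0$, and $\beta=0$ is required if $h>0$.

The constants $c$ and $c_0$ change the time scale and the amplitude, and $G$ changes the units of the populations. The map $L$ stretches or reflects the normal direction. For $h=0$ it may also shear the tissue along the slide.

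**Definition 3 (Generic).** A property holds for *generic* $(A,D,V)$ if it holds outside the zero set of a nonzero polynomial in these parameters.

## 3 Results

**Proposition 2 (Unavoidable invariances).** *Equivalent models are indistinguishable.*

*Proof.* By (6), $M'(Lk)=c\,GM(\varepsilon k)G^{-1}-\mathrm i(w\cdot k)I$. The last term cancels in (2). Therefore $P'\circ L$ is a multiple of $P$, and

$$S'(Lk)=(c_0/c)\,GS(\varepsilon k)G. \tag{7}$$

Since $s$ is even, $s'\circ L=(c_0/c)s$. Substitution in (4) gives $\tau'=|\alpha|(c_0/c)\tau$. ∎

For the converse, let $K\ge2$ from now on. The dispersion polynomial and its reflection are

$$f(k,\omega)=\det\big(\omega I-M(k)\big),\qquad f^-(k,\omega)=f(-k,-\omega).$$

The set $X=\{f=f^-=0\}\subset\mathbb C^4$ projects onto $\{P=0\}\subset\mathbb C^3$. We give weight one to the components of $k$ and weight two to $\omega$. Then $f$ and $f^-$ have weight $2K$, with leading forms

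$$f_0=\prod_i\big(\omega+D_i(k)\big),\qquad f_0^-=\prod_j\big(-\omega+D_j(k)\big).$$

**Lemma 3 (Functions on $X$).** *For generic $(A,D,V)$ the following hold.*

*(a) Any four or fewer of the forms $D_i$ are linearly independent, no three have a common zero in $\mathbb C^3\setminus\{0\}$, and the $V_i$ are distinct.*

*(b) The variety $X$ is irreducible. If a rational function $y$ on $X$ satisfies $y^\ell+c_1y^{\ell-1}+\dots+c_\ell=0$, with $c_j\in\mathbb C[k]$ of degree at most $mj$, then $y$ is the restriction of a polynomial of weight at most $m$.*

*(c) A polynomial of weight at most $2K$ that vanishes on $X$ is a linear combination of $f$ and $f^-$ with constant coefficients.*

*Proof.* We may work with complex parameters, since the real ones are Zariski dense. Part (a) is a nonempty Zariski open condition, as is nondegeneracy of all $E_{ij}$. We assume both.

Homogenize $f,f^-$ to $F,F^-$ with a variable $t$ of weight one, and put $\mathcal R=\mathbb C[t,k,\omega]/(F,F^-)$. The forms $f_0,f_0^-$ are coprime, so $\mathcal R$ is a complete intersection of dimension three. We show that the subset of $\{F=F^-=0\}$ on which $dF$ and $dF^-$ are dependent has dimension at most one.

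*Points with $t=0$.* The zero set is the union of the $K^2$ cones

$$\Gamma_{ij}=\{(k,\omega):E_{ij}(k)=0,\ \omega=-D_i(k)\}.$$

They are irreducible surfaces, and they are distinct by (a). Consider a point of $\Gamma_{ij}$ with $k\ne0$ that lies on no other cone. There $df_0\wedge df_0^-$ is a nonzero multiple of $(d\omega+dD_i)\wedge dE_{ij}$, which does not vanish. The remaining points form a set of dimension at most one.

*Points with $t\neq0$.* By homogeneity it suffices to show that $df$ and $df^-$ are dependent at only finitely many points of $X$. Only finitely many points of $X$ have $k=0$. For $k\ne0$ put

$$(Y_1,Y_2)=\big(\omega I-M(k),\,-\omega I-M(-k)\big).$$

This pair lies in the linear space $\mathcal E$ of pairs of matrices with diagonal difference. Varying $A$ and $V$ shows that $(k,\omega,A,D,V)\mapsto(Y_1,Y_2)$ is a submersion onto $\mathcal E$. Let $W\subset\mathcal E$ be the set where both determinants vanish, and let $W_*\subset W$ be the subset where their differentials on $\mathcal E$ are dependent.

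We claim that $W_*$ has codimension at least four in $\mathcal E$. The pairs in which one matrix has corank at least two form a set of codimension four. At any other point of $W_*$, the two adjugates have rank one, are proportional, and have zero diagonal. Thus $Y_1$ and $Y_2$ share a right null vector and a left null vector, and these two vectors have disjoint supports. It follows that $Y_1-Y_2$ has at least two zero diagonal entries. In addition, $\det Y_1$ and a principal minor of $Y_1$ of size $K-1$ vanish. This has codimension two, because the determinant is irreducible. Since $Y_1$ and $Y_1-Y_2$ are independent coordinates on $\mathcal E$, the claim follows.

For generic parameters, the preimage of $W_*$ therefore meets the four-dimensional $(k,\omega)$-space in a finite set. The preimage of $W\setminus W_*$ is smooth. Generic smoothness of its projection to the parameter space shows that, for generic parameters, $df$ and $df^-$ are independent at all other points of $X$ with $k\ne0$.

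*Conclusion.* The ring $\mathcal R$ is Cohen–Macaulay and regular in codimension one, so it is normal by Serre's criterion (Eisenbud 1995, Theorem 18.15). It is graded with degree-zero part $\mathbb C$, so it has no nontrivial idempotent. It is therefore an integrally closed domain, and $X$ is irreducible.

In (b), regard $y$ as an element of degree zero of the fraction field of $\mathcal R$. Then $t^my$ is integral over $\mathcal R$, so it is an element of $\mathcal R$ of degree $m$. Setting $t=1$ proves (b). In (c), the homogenization to degree $2K$ vanishes in $\mathcal R[1/t]$, hence in $\mathcal R$. It thus lies in the part of degree $2K$ of the ideal $(F,F^-)$, which is spanned by $F$ and $F^-$. ∎

The next lemma uses a theorem of Pirola and Schlesinger (2005): *for a reduced irreducible complex projective plane curve of degree $N\ge2$, projection from all but finitely many points outside the curve has the full symmetric group $\mathfrak S_N$ as its monodromy group.*

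**Lemma 4 (Full monodromy).** *For generic $(A,D,V)$, the polynomial $P$ is irreducible, and its Galois group as a polynomial in $q$ over $\mathbb C(p)$ is $\mathfrak S_N$.*

*Proof.* Put

$$y_{ij}(k)=-M_{ii}(k)-M_{jj}(-k)=E_{ij}(k)+\mathrm i(V_i-V_j)\cdot k-A_{ii}-A_{jj}. \tag{8}$$

For diagonal $A$ we have $P=\prod_{i,j}y_{ij}$. Under Lemma 3(a), with nondegenerate $E_{ij}$, these factors are irreducible and pairwise non-proportional. So $P$ is squarefree for generic parameters. Its zero set is the image of the irreducible variety $X$, and hence $P$ is generically irreducible.

Fix such a parameter. By Bertini's theorem, the restriction of $P$ to a general affine plane is irreducible of degree $N$. By the quoted theorem, projection of this curve along a general direction in the plane has monodromy $\mathfrak S_N$. A complex linear change of $k$ preserves the family of complex parameters and turns this direction into the $q$-axis. This gives one parameter with Galois group $\mathfrak S_N$.

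It remains to see that the property is Zariski open. Let $q_j$ be the roots, and let $y,c_1,\dots,c_N$ be indeterminates. The Galois group is $\mathfrak S_N$ exactly when the resolvent

$$\prod_{\pi\in\mathfrak S_N}\Big(y-\sum_jc_jq_{\pi(j)}\Big)\in\mathbb C[p,c,y]$$

is irreducible (van der Waerden 1991). Where the coefficient of $q^N$ in $P$ is nonzero and the $E_{ij}$ are nondegenerate, the resolvent has degree $2\cdot N!$ and depends regularly on the parameters. Irreducibility is Zariski open among complex polynomials of a fixed degree (Noether 1922). ∎

We call a model *regular* if it satisfies the conclusions of Lemmas 3 and 4. Regularity places no condition on $\Sigma$, $a$ or $h$. For a regular model, every permutation of the roots $q_j(p)$ is produced by continuation along a loop in $\mathbb C^2$, and the loop may be chosen to avoid any given algebraic curve.

**Lemma 5 (Continuation of a section spectrum).** *Let $\theta$ be any model, and let $R=\mathcal N/P$ with a polynomial $\mathcal N$ of degree at most $N-2$. Let $Z\subset\mathbb C^2$ be an algebraic curve that contains the discriminant locus of the squarefree part of $P$, and let $p_0\in\mathbb R^2\setminus Z$. Denote the distinct roots of $P(p,\cdot)$ near $p_0$ by $q_j(p)$, and put*

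$$J=\{j:\operatorname{Im}q_j(p_0)>0\},\qquad z_j(p)=\operatorname*{Res}_{q=q_j(p)}\sigma_h(q)R(p,q).$$

*There is an entire function $e$ such that, for real $p$ near $p_0$,*

$$\mathcal I_hR=\mathrm i\sum_{j\in J}z_j+e. \tag{9}$$

*Continuation along a loop in $\mathbb C^2\setminus Z$ permutes the $z_j$ in the same way as the $q_j$.*

*Proof.* Write $\sigma_h(q)=\phi(q)+\phi(-q)$ with $\phi(q)=\int_0^1(1-t)e^{\mathrm ihqt}dt$. The function $\phi$ is entire and bounded in the upper half-plane, and $R=O(|q|^{-2})$. Close the contour upward for $\phi(q)$ and downward for $\phi(-q)$. This gives (9) with

$$e(p)=-\frac1{2\pi}\oint\phi(-q)R(p,q)\,dq,$$

where the contour surrounds all roots. The leading coefficient of $P$ in $q$ is constant, so the roots are locally bounded on $\mathbb C^2$, and $e$ is entire. Each $z_j$ is an integral over a small circle around $q_j$, which proves the last statement. ∎

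We need a classical fact about exponentials.

**(E)** *If $\lambda_1,\dots,\lambda_m$ are holomorphic algebraic germs with non-constant pairwise differences, then $e^{\lambda_1},\dots,e^{\lambda_m}$ are linearly independent over the algebraic germs.*

Indeed, divide a shortest relation by its first term and differentiate. By minimality, each remaining term is constant. This is impossible, because the exponential of a non-constant algebraic function is transcendental.

For a regular model the roots are simple. If $r_j$ is the residue of $R$ at $q_j$, then $r_j$ is algebraic, and

$$z_j=r_j\quad(h=0),\qquad z_j=\frac{r_j}{h^2q_j^2}\big(2-e^{\mathrm ihq_j}-e^{-\mathrm ihq_j}\big)\quad(h>0). \tag{10}$$

**Lemma 6 (The branches are distinct).** *In Lemma 5, let $\theta$ be regular and $R\not\equiv0$.*

*(i) No nontrivial linear combination of three roots with constant coefficients is a rational function of $p$.*

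*(ii) The germs $r_j$ are nonzero, and the germs $z_j$ are pairwise distinct.*

*(iii) If $b$ is entire and $b\,\mathcal I_hR$ agrees with an entire function on a nonempty open subset of $\mathbb R^2$, then $b\equiv0$.*

*Proof.* (i) Suppose that $c_1q_1+c_2q_2+c_3q_3$ is rational. Since $N\ge8$, we can apply the transposition of $j$ and $4$, which gives $c_j(q_j-q_4)=0$.

(ii) If one $r_j$ vanishes identically, all do by monodromy, and then $R=0$. For $h>0$, the $z_j$ are distinct by (10), (i) and (E). For $h=0$, equality of two of them implies equality of all, again by monodromy. Their sum is zero because $R=O(|q|^{-2})$, so all would vanish.

(iii) Choose $p_0$ in the open set. Continue (9) along a loop that exchanges an index $j\in J$ with an index $l\notin J$. Both exist, since the roots at $p_0$ come in conjugate pairs. We obtain $b\,(z_j-z_l)=0$, and (ii) applies. ∎

We can now undo the sectioning.

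**Proposition 7 (The section determines the spectrum in the volume).** *Let $\theta$ be regular, and let $\theta'$ be any model with $K'\le K$ that satisfies (5). Then $K'=K$, and there is a unique real map $L(p,q)=(p,\alpha q+\beta\cdot p)$, $\alpha\neq0$, for which $P'\circ L$ is proportional to $P$. Moreover, for a constant $\gamma>0$,*

$$h=|\alpha|h',\qquad h\beta=0,\qquad s'\circ L=\gamma s,\qquad b=|\alpha|\gamma\,b'.$$

*Proof.* Apply Lemma 5 to $s$ and $s'$, with a common curve $Z$ and a point $p_0\in U\setminus Z$.

*Step 1: the monodromies agree.* Let $\mu$ and $\mu'$ be the actions of $\pi_1(\mathbb C^2\setminus Z,p_0)$ on the distinct roots of $P$ and $P'$. A loop in $\ker\mu'$ leaves the right side of (5) unchanged, and so it leaves $\sum_{j\in J}z_j$ unchanged.

The group $\mu(\ker\mu')$ is normal in $\mathfrak S_N$. If it were nontrivial, it would contain the alternating group. Some loop in $\ker\mu'$ would then change the set $J$ in exactly one element, contrary to Lemma 6(ii). Hence $\ker\mu'\subset\ker\mu$, and the image of $\mu'$ maps onto $\mathfrak S_N$.

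The polynomial $P'$ has at most $2K'^2\le N$ distinct roots. Comparing group orders shows that $K'=K$, that $P'$ has $N$ simple roots, and that $\mu$ and $\mu'$ differ by an automorphism of $\mathfrak S_N$. Since $N\ne6$, this automorphism is inner. We may therefore number the roots $q_j'$ so that $\mu'=\mu$.

*Step 2: the roots are linearly related.* Consider the polynomial in $q$ of degree less than $N$ that takes the value $q_j'$ at $q_j$ for every $j$. Its coefficients are algebraic and single-valued, hence rational in $p$. It defines a rational function $y$ on $X$ with $P'(p,y)=0$. Lemma 3(b) with $m=1$ gives an affine function $\Psi$ on $\mathbb C^3$ such that $q_j'=\Psi(p,q_j)$ for all $j$.

No other affine function $\tilde\Psi$ satisfies $P'(p,\tilde\Psi(k))=0$ on $\{P=0\}$. Indeed, $\tilde\Psi(p,q_j)$ is a root of $P'$ that is fixed by every permutation fixing $j$, so it equals $q_j'$. Since $P$ and $P'$ are real and even, this uniqueness applies to $\overline{\Psi(\bar k)}$ and to $-\Psi(-k)$. Thus $\Psi=\alpha q+\beta\cdot p$ with real coefficients. The $q_j'$ are distinct, so $\alpha\ne0$. This proves existence and uniqueness of $L$.

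Reflecting $\theta'$ in the section plane leaves $\tau'$ unchanged, so we may assume $\alpha>0$. Then $J'=J$.

*Step 3: the thickness.* By continuation, (5) and (9) give an identity for every index set of size $N/2$ in place of $J$. Subtracting two of these identities yields

$$b\,(z_j-z_l)=b'(z_j'-z_l')\quad\text{for all }j,l. \tag{11}$$

Hence the $z_j'$ are distinct. By monodromy, none of the residues $r_j'$ of $s'$ vanishes identically. Eliminating $b$ and $b'$ from (11) gives

$$(z_1z_2'-z_2z_1')+(z_2z_3'-z_3z_2')+(z_3z_1'-z_1z_3')=0. \tag{12}$$

Insert (10) and its analogue for $\theta'$. By (E) and Lemma 6(i), terms whose exponents have different coefficients of $q_1,q_2,q_3$ cannot cancel.

If $h>0=h'$, the coefficient of $e^{\mathrm ihq_1}$ in (12) is a nonzero multiple of $z_2'-z_3'$, a contradiction. The case $h'>0=h$ is excluded in the same way.

If $h,h'>0$, the terms whose exponents involve both $q_1$ and $q_2$ give

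$$\frac{r_1r_2'}{(q_1q_2')^2}\cos(hq_1)\cos(h'q_2')=\frac{r_2r_1'}{(q_2q_1')^2}\cos(hq_2)\cos(h'q_1'). \tag{13}$$

The frequency $hq_1-h'q_2'$ on the left can only be matched by $h'q_1'-hq_2$ on the right. Their difference

$$(h-\alpha h')(q_1+q_2)-2h'\beta\cdot p$$

must therefore be constant. By Lemma 6(i), $h=\alpha h'$ and $\beta=0$. Now (13) reduces to $r_1r_2'=r_2r_1'$.

If $h=h'=0$, then $br_j-b'r_j'$ is independent of $j$ by (11). Its sum over $j$ is zero, so it vanishes. Again $r_1r_2'=r_2r_1'$.

*Step 4: the spectrum.* By monodromy, $r_j'/r_j$ is independent of $j$. Partial fractions in $q$ give $s'(L(p,q))=\gamma(p)s(p,q)$. With $\Delta=\operatorname{diag}\big((D_i)_{33}\big)$, we have

$$\lim_{q\to\infty}q^2s(p,q)=\sum_{i,j}\frac{a_ia_j\Sigma_{ij}}{\Delta_{ii}+\Delta_{jj}}=\int_0^\infty a^Te^{-t\Delta}\Sigma e^{-t\Delta}a\,dt>0. \tag{14}$$

This limit does not depend on $p$, and the same holds for $s'\circ L$. Hence $\gamma$ is a positive constant, and $\tau'=\alpha\gamma\tau$. Finally, (5) and Lemma 6(iii) give $b=\alpha\gamma b'$. ∎

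The next theorem holds for every nonzero $a$. In particular, it applies when only one population is stained.

**Theorem 8 (Identifiability of the dispersion relation).** *Let $\theta$ be regular, and let $\theta'$ be an indistinguishable model with $K'\le K$. Then $\theta'$ is equivalent to a model that has the same $h$, $s$ and $f$ as $\theta$, and the same $D_i$, $V_i$ and $A_{ii}$ for all $i$.*

*Proof.* We repeatedly replace $\theta'$ by equivalent models. By Proposition 7 we may assume that $h'=h$, that $s'=s$, and that $P'$ is proportional to $P$.

*Diffusion tensors.* Positive definite forms in three variables are irreducible. By (3) and Lemma 3(a), the factors of odd multiplicity in $P_0$ are exactly $D_1,\dots,D_K$. Each must be proportional to one of the $D_i'$. After renumbering, $D_i'=c_iD_i$ with $c_i>0$. Each form $c_iD_i+c_jD_j$ is proportional to some $E_{lm}$, and Lemma 3(a) forces $c_i=c_j$. A change of the time scale gives $D'=D$.

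*Dispersion polynomial.* At a general point of $\{P=0\}$ we have $dP'\ne0$. There the map $Y\mapsto M'(k)Y+YM'(-k)^T$ has a one-dimensional kernel. Each common eigenvalue of $M'(k)$ and $-M'(-k)$ contributes a rank-one matrix to this kernel, and distinct eigenvalues contribute independent matrices. So the common eigenvalue is unique. It defines a rational function $\omega'$ on $\{P=0\}$, and uniqueness gives $\omega'(-k)=-\omega'(k)$.

Since $f'(k,\omega')=0$, Lemma 3(b) with $m=2$ gives

$$\omega'=\varepsilon\omega+Q(k)\quad\text{on }X,$$

with $\varepsilon\in\mathbb C$ and $\deg Q\le2$. The map $(k,\omega)\mapsto(-k,-\omega)$ preserves $X$. Hence $Q(k)+Q(-k)$ vanishes on $\{P=0\}$, and therefore identically. Thus $Q$ is a linear form. By Lemma 3(c), there are constants $\lambda_1,\lambda_2$ with

$$f'\big(k,\varepsilon\omega+Q(k)\big)=\lambda_1f+\lambda_2f^-. \tag{15}$$

The leading forms satisfy $\prod_l(\varepsilon\omega+D_l)=\lambda_1f_0+\lambda_2f_0^-$. The right side vanishes on the irreducible cone $\Gamma_{12}$. Hence $D_l-\varepsilon D_1$ is a multiple of $D_1+D_2$ for some $l$. By Lemma 3(a), either $l=1$ and $\varepsilon=1$, or $l=2$ and $\varepsilon=-1$.

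Reversing all velocities of $\theta'$ preserves $s'$ and changes the sign of $\omega'$. We may thus assume $\varepsilon=1$. The leading forms then give $\lambda_1=1$ and $\lambda_2=0$. So (15) states that the eigenvalues of $M'(k)$ are those of $M(k)$ shifted by $Q(k)$. Comparing traces shows that $Q$ has purely imaginary coefficients. A common velocity removes the shift, and then $f'=f$.

*Diagonal entries.* Along a real ray on which the values $D_i(k)$ are distinct, the gaps between the diagonal entries of $M(k)$ are of order $|k|^2$, while the other entries are constant. The eigenvalues are therefore $M_{ii}(k)+O(|k|^{-2})$. The same holds for $M'$. Since $D'=D$, the polynomial $M_{ii}'-M_{ii}$ tends to zero along almost every ray, so it vanishes. ∎

The matrices $A$ and $A^T$ have the same dispersion polynomial. The direction of the interactions must therefore come from the remaining information in $s$.

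**Theorem 9 (Global identifiability from one unlabeled section).** *Let $K\ge2$, and let $\theta$ be a regular model, as is the case for generic $(A,D,V)$. Let $\Sigma$ be any positive definite matrix, let $h\ge0$, and assume $a_i\ne0$ for all $i$. Then a model with at most $K$ populations is indistinguishable from $\theta$ if and only if it is equivalent to $\theta$.*

*If both models have the same positive thickness, the map $L$ in (6) is the identity or the reflection in the section plane.*

*Proof.* One direction is Proposition 2. For the other, normalize $\theta'$ as in Theorem 8. Then $s'=s$, and the two models have the same polynomials $y_{ij}$ in (8).

Let $B$ be the off-diagonal part of $A$. Equation (2) reads $y_{ij}S_{ij}=(\Sigma+BS+SB^T)_{ij}$. Iterating it for large real $k$ gives

$$s(k)=\sum_{i,j}\frac{a_ia_j\Sigma_{ij}}{y_{ij}(k)}+2\sum_{i,j,l}\frac{a_ia_jB_{il}\Sigma_{lj}}{E_{ij}(k)E_{lj}(k)}+O(|k|^{-5}). \tag{16}$$

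The part of degree $-2$ is $\sum a_ia_j\Sigma_{ij}/E_{ij}$. The forms $E_{ij}$ with $i\le j$ are irreducible and pairwise non-proportional, so their reciprocals are linearly independent. Hence

$$a_i'a_j'\Sigma_{ij}'=a_ia_j\Sigma_{ij}\quad\text{for all }i,j.$$

In particular, all $a_i'$ are nonzero. We change the units in both models so that $a=a'=\mathbf 1$, the vector of ones. Then $\Sigma'=\Sigma$.

The first sum in (16) is now the same for both models. With $\delta=B'-B$, the terms of degree $-4$ give the identity of rational functions

$$\sum_j\sum_{i\ne l}\frac{\delta_{il}\Sigma_{lj}}{E_{ij}E_{lj}}=0.$$

Fix an index $i$, multiply by $E_{ii}=2D_i$, and restrict to the complex cone $D_i=0$. On this cone $E_{il}=D_l$, and we obtain

$$\sum_{l\ne i}\frac{\Sigma_{ii}\delta_{li}+\Sigma_{il}\delta_{il}}{D_l}=0.$$

Clear denominators and evaluate at a nonzero common zero of $D_i$ and $D_l$. By Lemma 3(a), no other $D_m$ vanishes there. Hence each numerator is zero. Together with the relation in which $i$ and $l$ are exchanged, this gives

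$$\begin{pmatrix}\Sigma_{ii}&\Sigma_{il}\\ \Sigma_{il}&\Sigma_{ll}\end{pmatrix}\begin{pmatrix}\delta_{li}\\ \delta_{il}\end{pmatrix}=0.$$

The matrix is positive definite. Thus $\delta=0$, and the normalized models coincide. The last statement follows from Definition 2. ∎

**Corollary 10 (Small or masked windows).** *Let $\theta$ be as in Theorem 9, and let $K'\le K$. If the covariance functions of the two sections agree on a nonempty open set of nonzero lags, then $\theta'$ is equivalent to $\theta$.*

*Proof.* Let $C$ be the inverse Fourier transform of $s$. Since $Ps$ is a polynomial, $P(-\mathrm i\nabla)C$ is supported at the origin. The operator is elliptic by (3), so $C$ is real analytic on $\mathbb R^3\setminus\{0\}$. The section covariance at a lag $x\ne0$ is $\int_{-1}^1(1-|t|)\,C(x,ht)\,dt$, which is analytic on the connected set $\mathbb R^2\setminus\{0\}$. The two covariances therefore agree away from the origin. Hence $\tau-\tau'$ is a polynomial, and (5) holds. ∎

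Labels remove two of the discrete ambiguities, even when each channel has its own unknown filter.

**Corollary 11 (Labeled sections).** *Let $\theta$ be regular, let $K'=K$, and put $T=\mathcal I_hS$. Suppose that*

$$b_ib_jT_{ij}+n_{ij}=b_i'b_j'T_{ij}'+n_{ij}'\quad\text{on }U\text{ for all }i,j,$$

*where $b_i,b_i',n_{ij},n_{ij}'$ are entire and $b_i,b_i'>0$ on $U$. Then (6), without the relation for $a$, holds with no renumbering, with $\varepsilon=1$ and with positive $G$.*

*Proof.* Apply Proposition 7 to each diagonal entry. The map $L$ is the same in each case, since it is determined by $P$ and $P'$. Transform $\theta'$ by $L$ and absorb $|\alpha|^{1/2}$ into each $b_i'$. Then $h'=h$, and there are constants $g_i>0$ with $S_{ii}'=g_i^2S_{ii}$ and $b_i=g_ib_i'$. Lemma 6(iii), applied to $R=g_ig_jS_{ij}-S_{ij}'$, shows that $R=0$. After a positive change of units, $S'=S$.

Apply Theorem 9 with $a=a'=\mathbf1$. In the resulting equivalence $G=I$, and $L=I$ by uniqueness. Since $S_{ii}\sim\Sigma_{ii}/(2D_i)$ at infinity, (7) and Lemma 3(a) show that there is no renumbering and that $c_0=c$.

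Suppose that $\varepsilon=-1$. Then $S(-k)=S(k)$, and subtracting (2) at $k$ and at $-k$ shows that $S(k)$ commutes with $\operatorname{diag}(V_i\cdot k)$. The $V_i$ are distinct, so $S$ is diagonal. Then $S_{11}=\Sigma_{11}/y_{11}$, and $y_{11}$ divides $P$. This contradicts Lemma 4. ∎

For a calibrated instrument, the inverse problem has finitely many unknowns and is stable on compact sets. Fix $K\geq2$, $h>0$ and $a=\mathbf1$. Let $\Theta_0$ be the set of models with $\sum_i\operatorname{tr}D_i=1$ and $\sum_iV_i=0$. Let $\mathfrak F$ be the finite group generated by renumbering, reflection in the section plane and reversal of the velocities. It acts on $\Theta_0$ and preserves $\tau$.

**Corollary 12 (Lipschitz stability).** *Let $U\subset\mathbb R^2$ be open and nonempty. For almost every $\theta\in\Theta_0$ and every compact set $\mathcal K\subset\Theta_0$, there is a constant $C$ such that*

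$$\min_{g\in\mathfrak F}|\theta'-g\theta|\le C\sup_{p\in U}|\tau'(p)-\tau(p)|\qquad\text{for all }\theta'\in\mathcal K.$$

*Proof.* Regularity is invariant under time rescaling and addition of a common velocity. Hence almost every $\theta\in\Theta_0$ is regular. For such $\theta$, Theorem 9 shows that the fiber of the map $\theta\mapsto\tau|_U$ is the finite orbit $\mathfrak F\theta$.

Each $\tau(p)$ is analytic in $\theta$. On each component of $\Theta_0$, the rank of the differentials $\{d_\theta\tau(p):p\in U\}$ is maximal on an open set of full measure. If this rank were less than $\dim\Theta_0$, the rank theorem would give a fiber of positive dimension through a regular model. So for almost every $\theta$, finitely many values $\tau(p)$ are local coordinates near $\theta$, and hence near every point of $\mathfrak F\theta$. This proves the inequality in an open neighborhood of the orbit. On the rest of $\mathcal K$, the supremum has a positive lower bound by compactness. ∎

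Finally, the genericity assumption in Theorem 9 cannot be dropped.

**Proposition 13 (Failure for isotropic motility).** *Fix $K\geq2$, $h$ and $a=\mathbf1$, and consider the models with $D_i=d_iI$ and $V_i=0$. Almost every such model lies on a manifold of dimension at least $N_*=\binom{K+1}2$ in this family on which $s$ is constant. In particular, it is not identifiable up to equivalence, even from the spectrum $s$ in the volume.*

*Proof.* The family has dimension $K^2+K+N_*=3N_*$. Here $S$ is symmetric, and (2) is a linear system of size $N_*$ with coefficients affine in $|k|^2$. Thus $s$ is a polynomial in $|k|^2$ of degree less than $N_*$, divided by a monic polynomial of degree $N_*$. The $2N_*$ coefficients depend analytically on the parameters, and the rank theorem gives the manifold. Within the family, the equivalent models with the same $s$ arise only from renumbering and time rescaling. They form finitely many curves, whereas $N_*\ge3$. ∎

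## 4 Application to tumor-immune tissue

Consider tumor cells, effector cells and macrophages, and suppose that all nuclei in a section of known positive thickness are counted with equal weight. The system (1) then has 42 parameters: 9 in $A$, 18 in the tensors, 9 in the velocities and 6 in $\Sigma$. The time scale, the amplitude and the common velocity account for five of them. For generic parameters, Theorem 9 determines the other 37 from the spectrum of the unlabeled density, up to the finite group $\mathfrak F$.

In particular, $A$ is determined up to a positive factor and a renumbering of the populations. A pair in which the first population recruits the second while the second kills the first appears with this sign pattern, and with a motility tensor attached to each partner. If the detection weights are unknown but positive, then $G$ in (6) is positive, and all signs in $A$ are still determined. Biological names must be assigned to the recovered populations from other knowledge. Their number need not be known in advance, since it is the smallest number for which a model fits the spectrum.

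A two-population example shows how motion outside the slide becomes visible within it. Take $h=0$, $a=\mathbf1$, and let tumor and effector cells have

$$D_T(k)=|p|^2+(q+\vartheta p_1)^2,\qquad D_E(k)=|p|^2+(q-\vartheta p_1)^2.$$

Their preferred axes are tilted out of the plane in opposite directions. Integrating the leading term of (16) gives

$$\tau(p)=\frac{\Sigma_{TT}+\Sigma_{EE}}{4|p|}+\frac{\Sigma_{TE}}{2\sqrt{|p|^2+\vartheta^2p_1^2}}+O(|p|^{-2}).$$

To this order each population by itself looks isotropic, because a shear removes its tilt. No single shear removes both tilts, and for $\Sigma_{TE}\ne0$ the relative tilt appears as an anisotropy in the plane. This calculation only illustrates the mechanism. Theorem 9 uses all of $\tau$ and also covers diagonal $\Sigma$.

## 5 Discussion

In the generic case, and when every population is detected, the loss of one space dimension and of all labels costs exactly the transformations in (6). Two features that usually complicate the analysis of sections are useful here. Population-dependent anisotropy and transport make the pole surface irreducible and rigid, whereas the isotropic model is not identifiable without labels (Proposition 13). A known positive thickness supplies a length in the normal direction and removes the shear.

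The closest earlier result is that of Schlicke (2026), from which the model class and the question are developed. The invariances under time rescaling and changes of units appear there, as does the rational dependence on $|k|^2$ used in Proposition 13. That work recovers an isotropic system from all labeled spectra in the ambient space. Theorem 9 recovers a generic member of a larger class from one scalar spectrum on a plane. For a single covariance matrix, identifiability rests on restrictions of the interaction graph (Dettling et al. 2023), and reciprocal interactions and latent variables have recently been studied in that setting (Garcez Vicente and Salehkaleybar 2026). Other routes use non-Gaussian cumulants (Recke and Hansen 2026), or the full stationary density under graph and convexity conditions (Schwank and Drton 2026). Ceccarelli et al. (2026) study identifiability from a total density for a velocity-jump process, with observations over time.

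Several ideas in the proof have a history in other problems. The monodromy of integrals over plane sections goes back to Newton's lemma on ovals and is developed by Vassiliev (1995). Irreducible zero sets are used to separate an image from an unknown blur by Lane and Bates (1987). The recovery of an operator from complex spectral varieties is a theme of the theory of Fermi curves (Gieseker et al. 1993). The contribution here is to show that the branching of a section spectrum determines the pole surface of the Lyapunov equation, and that normality of $X$ then forces both the hidden wavenumber and the temporal frequency.

The result has several limitations. The dynamics are linear, stationary and spatially homogeneous, and the section is a uniform slab. The exceptional parameter set is not described explicitly. In particular, the theorem does not cover anisotropic diffusion with equal velocities, or scalar diffusivities with distinct velocities. Competitors with more than $K$ populations are excluded, and some such restriction is needed because an undetected, uncoupled population can always be added.

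Finally, Theorem 9 concerns exact spectra. Entire functions approximate any continuous function on a compact band, so no stability can hold there with unrestricted $b$ and $n$. Corollary 12 gives stability for a calibrated instrument, but it does not bound the constant. How much tissue is needed in practice, and how this depends on $K$ and on the strength of the anisotropy, remains open.
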